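# The Sharp Bias Bound for Additive Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive composition represents a phrase by the average of its word vectors. Tian, Okazaki and Inui (2017) stated an upper bound for its bias on two-word phrases, for vectors built with a power transformation of exponent $\lambda<1/2$. In this article we determine the best possible bound, under weaker assumptions and for phrases of any length. For weak collocations the new bound is strictly smaller than the earlier one. For strong collocations we show that the earlier bound is false: the worst-case bias is of the order of its square root. Our theorem also covers $\lambda=1/2$, the square-root transformation, which turns out to be the last exponent with a guarantee and, for two-word phrases, the one with the best guarantee. Finally, we prove a lower bound for all linear compositions and show that a componentwise minimum has no asymptotic bias.

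**Keywords** Compositional Distributional Semantics · bias and variance · sharp error bounds · Zipf's Law · tail independence

## 1 Introduction

An estimator may accept some bias in exchange for a smaller variance (Geman et al. 1992). Additive composition (Landauer and Dumais 1997; Mitchell and Lapata 2010) makes this exchange. Most phrases are too rare for their contexts to be estimated, so one averages the vectors of their words instead. The bias is the distance from this average to the vector that the phrase would receive from an unlimited corpus.

Tian, Okazaki and Inui (2017), cited below as TOI, introduced a probabilistic framework for this distance. Let $\pi_1,\pi_2$ be the fractions of tokens of the two words that lie outside the phrase. Their main theorem states that the squared bias is asymptotically at most
$$\Psi_{\rm TOI}:=\tfrac12(\pi_1^2+\pi_2^2+\pi_1\pi_2),$$
provided that co-occurrence probabilities are transformed by a function with $F'(x)=x^{\lambda-1}$ and $\lambda<1/2$. We know of no later improvement or correction.

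We replace this bound by the optimal one. The article is organized as follows.

In Sections 2.1 and 2.2, we fix notation and describe the result for two words. It is strictly below $\Psi_{\rm TOI}$ whenever $\pi_1,\pi_2\ge0.7$, except at $\pi_1=\pi_2=1$, where the two agree. It cannot be below $\Psi_{\rm TOI}$ everywhere, because the earlier bound fails when $0<\max(\pi_1,\pi_2)<1/3$.

In Section 2.3, we state the main theorem. It allows any number of words, the endpoint $\lambda=1/2$, and dependence between context words. It needs neither the positive correlation nor the moment condition assumed by TOI.

In Section 2.4, we establish the required laws of large numbers and show that no bound exists for $\lambda>1/2$. In Section 2.5, we prove the main theorem. In Section 2.6, we give the counterexample to the earlier bound, locate the error in its proof, and compute the exact bias under general tail dependence.

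Section 3 contains three applications:

1. Among the admissible power transformations, the square root gives the smallest bound for two-word phrases. No transformation and no choice of weights goes below an explicit positive level (Section 3.1).
2. Longer phrases have a bias bound that needs no independence between their words (Section 3.2).
3. A componentwise minimum recovers the phrase vector with vanishing bias (Section 3.3).

Related work is reviewed in Section 4, and Section 5 concludes. All results are asymptotic, and we report no new corpus experiments.

## 2 Theory

### 2.1 Notation and Vectors

Throughout, $C$ denotes a constant that does not depend on $i$ or $n$ and may change from line to line. We write $\asymp$ for equality up to constant factors, and $o_P(1)$ for a quantity that tends to $0$ in probability as $n\to\infty$.

**Notation 1.** The lexicon has $n$ context words, and $p_{i,n}$ is the probability of the $i$-th. For a target $\Upsilon$, we denote by $p^\Upsilon_{i,n}\geq0$ the probability of the $i$-th word in the context of $\Upsilon$.

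A random phrase consists of words $S_1,\dots,S_k$, with $k\ge2$ fixed. Target $0$ is the phrase. For $1\le j\le k$, target $j$ is the *remainder* of $S_j$, that is, its tokens outside the phrase. Let $\pi_j\in[0,1]$ be the fraction of tokens of $S_j$ in the remainder, and put $\rho_j:=1-\pi_j$. As in TOI,
$$p^{S_j}_{i,n}=\pi_j\,p^j_{i,n}+\rho_j\,p^0_{i,n}.\tag{1}$$

**Definition 2.** Let $F(x)=x^\lambda/\lambda$, or $F(x)=\ln x$ if $\lambda=0$. The *natural vector* of $\Upsilon$ is
$$\mathbf w^\Upsilon_n:=c_n\bigl(F(p^\Upsilon_{i,n}+1/n)-a^\Upsilon_n-b_{i,n}\bigr)_{1\le i\le n}.$$
Here $b_{i,n}:=\mathbb E F(p^0_{i,n}+1/n)$, the number $a_n^\Upsilon$ makes the entries sum to zero, and $c_n>0$ is fixed by $\mathbb E\|\mathbf w^0_n\|=1$.

This is the normalization of TOI, with averages over phrases written as expectations. Our results also hold if $a^\Upsilon_n=0$ for every target, which is the choice made in their proof.

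**Definition 3.** The *bias* of composition with weights $\omega_1,\dots,\omega_k$ is
$$\mathcal B_n:=\Bigl\|\mathbf w^0_n-\sum_{j=1}^k\omega_j\mathbf w^{S_j}_n\Bigr\|.$$
Additive composition is the case $\omega_j=1/k$.

**Definition 4.** Put $f(z):=F(1+z)-F(1)$. For $\lambda<1/2$, let
$$I:=\int_0^\infty f(z)^2\,\frac{dz}{z^2},\qquad H:=L^2\Bigl((0,\infty),\frac{dz}{Iz^2}\Bigr),\qquad \phi_a(z):=f(az)\quad(a\ge0).$$
For $\lambda=1/2$, let $H:=\mathbb R$ and $\phi_a:=\sqrt a$. In both cases put $K(a,b):=\langle\phi_a,\phi_b\rangle_H$.

The function $f$ is increasing and concave with $f(0)=0$, hence subadditive. Since $f'(z)=(1+z)^{\lambda-1}$, we have
$$f'(z)\le z^{q-1},\qquad f(z)\le z^q/q\qquad(q>0,\ \lambda\le q\le1).\tag{2}$$
We put $\gamma:=\max(\lambda,1/4)$. Taking $q=1$ and $q=\gamma$ shows that $I<\infty$ for $\lambda<1/2$.

### 2.2 Practical Meaning of the Sharp Bound

For two words, our result reads as follows.

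**Claim 1.** *Let $k=2$, $\omega_1=\omega_2=1/2$ and $\lambda\le1/2$. For an ideal corpus in which the two remainders are independent, $\mathcal B_n^2\le\Psi+o_P(1)$, where*
$$\begin{aligned}\Psi&=\bigl\|\phi_1-\tfrac12(\phi_{\rho_1}+\phi_{\rho_2})\bigr\|_H^2+\tfrac14(\pi_1+\pi_2)\\&=\tfrac32-K(1,\rho_1)-K(1,\rho_2)+\tfrac12K(\rho_1,\rho_2).\end{aligned}\tag{3}$$
*The bound is attained for every $\pi_1,\pi_2$.*

For the square root, the bound is elementary:
$$\Psi=\Bigl(1-\frac{\sqrt{1-\pi_1}+\sqrt{1-\pi_2}}2\Bigr)^2+\frac{\pi_1+\pi_2}4.$$
For other exponents we use the next lemma, which is proved in Appendix A.

**Lemma 1.** *Let $\lambda\le1/2$.*

(a) *$K$ is continuous, nondecreasing in each argument and homogeneous of degree one. Moreover, $K(a,a)=a$ and $K(a,b)\le\sqrt{ab}$.*

(b) *$K(1,a)\ge a\bigl(1+\frac12\ln\frac1a\bigr)$ for $0<a\le1$.*

(c) *If $\lambda=0$ and $0<a\le1$, then, with $\mathrm{Li}_2$ the dilogarithm,*
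$$K(1,a)=\frac{1+a}2-\frac{(1-a)\,\mathrm{Li}_2(1-a)-\frac a2\ln^2a}{2\zeta(2)}.$$

**Proposition 1.** *For every $\lambda\le1/2$, the quantity (3) has the following properties.*

(a) $\frac14(\pi_1+\pi_2)\le\Psi\le\frac14(\pi_1+\pi_2)+\frac14(\pi_1+\pi_2)^2$.

(b) *$\Psi<\Psi_{\rm TOI}$ if $\pi_1,\pi_2\ge0.7$ and they are not both $1$.*

(c) *$\Psi>\Psi_{\rm TOI}$ if $0<\max(\pi_1,\pi_2)<1/3$.*

*Proof.* (a) Concavity gives $\rho\phi_1\le\phi_\rho\le\phi_1$ pointwise for $0\le\rho\le1$. Hence $0\le\phi_1-\frac12(\phi_{\rho_1}+\phi_{\rho_2})\le\frac12(\pi_1+\pi_2)\phi_1$, and $\|\phi_1\|_H=1$.

(b) Since $K(\rho_1,\rho_2)\le\frac12(\rho_1+\rho_2)$ and $\rho_1\rho_2\ge0$,
$$\Psi\le\tfrac32-\sum_j\bigl(K(1,\rho_j)-\tfrac14\rho_j\bigr),\qquad \Psi_{\rm TOI}\ge\tfrac32-\sum_j\bigl(\tfrac32\rho_j-\tfrac12\rho_j^2\bigr).$$
By Lemma 1(b), it suffices that $\ln(1/\rho)+\rho>3/2$ for $0<\rho\le0.3$. The left side is decreasing there, and it exceeds $1.503$ at $\rho=0.3$.

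(c) We have $\Psi_{\rm TOI}\le\frac34\max(\pi_1,\pi_2)(\pi_1+\pi_2)<\frac14(\pi_1+\pi_2)$. Now use (a). ∎

Table 1 gives some values. For strong collocations, the worst-case bias is about $\frac12\sqrt{\pi_1+\pi_2}$, so no constant multiple of the earlier bound is valid.

| $\pi_1=\pi_2$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| $\sqrt{\Psi_{\rm TOI}}$ | 0.122 | 0.367 | 0.612 | 0.857 | 1.102 | 1.212 |
| $\sqrt\Psi$, logarithm | 0.231 | 0.427 | 0.595 | 0.772 | 1.000 | 1.178 |
| $\sqrt\Psi$, square root | 0.229 | 0.420 | 0.579 | 0.745 | 0.958 | 1.142 |

*Table 1: The earlier bound and the sharp bound, evaluated from the closed forms.*

### 2.3 Formalization and Assumptions

Put $X^r_{i,n}:=p^r_{i,n}/p_{i,n}$ for $0\le r\le k$. Targets $r$ and $s$ are *tail independent* if
$$x\,\mathbb P(X^r_{i,n}>x,\ X^s_{i,n}>x)\to0\quad\text{as }x\to\infty,\text{ uniformly in }i,n.$$
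Fix a partition of $\{1,\dots,k\}$ into *groups*. We write $j\sim l$ when $j$ and $l$ lie in the same group.

**Theorem 1.** *Let $\lambda\le1/2$, and assume the following.*

- **(A)** *$p_{i,n}\asymp1/(i\ln n)$, uniformly in $1\le i\le n$.*
- **(B1)** *For each $r$ and $i$, the variable $X^r_{i,n}$ is independent of $X^r_{i',n}$ for all but at most $d_n\ge1$ indices $i'$. Here $d_n=O(n/\ln n)$ if $\lambda<1/2$, and $d_n=n^{o(1)}$ if $\lambda=1/2$.*
- **(B2)** *There is $\xi>0$ such that $x\,\mathbb P(X^r_{i,n}>x)\to\xi$ as $x\to\infty$, uniformly in $r,i,n$.*
- **(C)** *Remainders in different groups are tail independent.*

*Then, for weights $\omega_j\ge0$ with $\sum_j\omega_j\le1$,*
$$\mathcal B_n^2\le\Psi+o_P(1),\qquad \Psi:=\Bigl\|\phi_1-\sum_j\omega_j\phi_{\rho_j}\Bigr\|_H^2+\sum_{j\sim l}\omega_j\omega_lK(\pi_j,\pi_l).\tag{4}$$
*The last sum is over ordered pairs, including $j=l$. Suppose in addition:*

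- **(E)** *Target $0$ is tail independent of every remainder, and $p^j_{i,n}=p^l_{i,n}$ whenever $j\sim l$.*

*Then $\mathcal B_n^2=\Psi+o_P(1)$, and this holds for arbitrary real weights. The error terms are uniform over all $\pi_j\in[0,1]$ and over bounded sets of weights.*

Claim 1 is the case of two words in two groups.

**Remark 1.** The bound cannot be improved for any partition or any value of the parameters. To see this, take independent Pareto variables, $\mathbb P(X>x)=1/x$ for $x\ge1$. For each $i$, assign one of them to target $0$ and one to each group. Then (B1), (B2), (C) and (E) all hold.

**Remark 2.** The assumptions of TOI imply ours, when their Zipf's Law is read uniformly in $i$, as in their proofs. They require mutual independence over $i$, an exact power tail, and independent remainders. They also require positive correlation between the phrase and the remainders, and $\mathbb E[F(X)^2]<\infty$. We use neither condition, so zero co-occurrence probabilities are allowed even for the logarithm.

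**Remark 3.** With a single group, (C) is empty. Since the error terms are uniform, the $\pi_j$ may be random, may vary with $n$, and may depend on the context statistics in any way.

### 2.4 Why is $\lambda\le1/2$ the right condition?

We suppress the subscript $n$ where possible, and put
$$u_i:=np_{i,n},\qquad m:=\frac n{\ln n},\qquad \ell:=\ln\ln n,\qquad J:=\{i: m\ell\le i\le n/\ell^3\}.$$
By (A), $u_i\asymp m/i$ and $\sum_iu_i\asymp n$. For large $n$, define
$$\begin{aligned}L&:=\xi\sum_{i\in J}u_i\asymp m\ell,&\sigma^2&:=IL&&(\lambda<1/2),\\ L&:=\xi\sum_{i=1}^nu_i\ln i\asymp n\ln n,&\sigma^2&:=4L&&(\lambda=1/2).\end{aligned}$$

An array of nonnegative random variables $W_i=W_{i,n}$ has *type* $c\ge0$ if $x\,\mathbb P(W_{i,n}>x)\to c\xi$ uniformly as $x\to\infty$ and, when $c>0$, it has the independence property in (B1). Each $X^r$ has type $1$. If $r$ and $s$ are tail independent, then $\min(X^r,X^s)$ has type $0$.

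The following laws of large numbers are proved in Appendix A.

**Lemma 2.** *Assume (A), and let $W$ have type $c$.*

(a) *Let $\lambda<1/2$ and $N(t):=\#\{i:u_iW_i>t\}$. Then $N(t)/L\to c/t$ in $L^1$ for each $t>0$. Moreover, for all large $n$ and all $t>0$,*
$$\mathbb EN(t)\le CL\psi(t),\qquad\psi(t):=(1+\ln^+t)/t.$$

(b) *Let $\lambda=1/2$. Then $\bigl(\sum_iu_iW_i/L\bigr)^{1/2}\to\sqrt c$ in $L^1$.*

Put $z^r_i:=u_iX^r_i=np^r_{i,n}$ and $\mathbf f^r(a):=(f(az^r_i))_i$. For any target put $\mathbf f^\Upsilon:=(f(np^\Upsilon_{i,n}))_i$, so that $\mathbf f^r=\mathbf f^r(1)$.

**Lemma 3.** *Assume (A), (B1), (B2) and $\lambda\le1/2$. The following hold for $0\le r,s\le k$, uniformly in $a,b\in[0,1]$.*

(a) *$\sigma^{-2}\langle\mathbf f^r(a),\mathbf f^s(b)\rangle\le K(a,b)+o_P(1)$, with equality when $r=s$.*

(b) *If $r$ and $s$ are tail independent, then $\sigma^{-2}\langle\mathbf f^r(a),\mathbf f^s(b)\rangle=o_P(1)$.*

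(c) *$\|\mathbf f^r\|/\sigma\to1$ in $L^1$, and $\|\mathbb E\mathbf f^r\|=o(\sigma)$.*

*Proof.* The inner products are nondecreasing in $a$ and $b$, they vanish when $ab=0$, and $K$ is continuous. By rounding to a finite grid, it suffices to treat fixed $a,b>0$.

*The case $\lambda<1/2$.* For nonnegative $V_i,V'_i$, writing $f$ as the integral of $f'$ gives
$$\begin{gathered}\sum_if(u_iV_i)f(u_iV_i')=\int_0^\infty\!\!\int_0^\infty f'(t)f'(t')N(t,t')\,dt\,dt',\\ N(t,t'):=\#\{i:u_iV_i>t,\ u_iV'_i>t'\}.\end{gathered}\tag{5}$$
In the same way, $\min(a/t,b/t')=\int_0^\infty\mathbf 1\{az>t,\ bz>t'\}z^{-2}dz$ gives
$$\int_0^\infty\!\!\int_0^\infty f'(t)f'(t')\min(a/t,b/t')\,dt\,dt'=IK(a,b).\tag{6}$$
By (2), $(f^2)'(t)\le C\min(t,t^{2\gamma-1})$. Since $2\gamma<1$,
$$\int_0^\infty\!\!\int_0^\infty f'(t)f'(t')\,\psi(\max(t,t'))\,dt\,dt'=\int_0^\infty(f^2)'(t)\,\psi(t)\,dt<\infty.\tag{7}$$

Take $V=aX^r$ and $V'=bX^s$, and let $N^r$ be the counting function of Lemma 2(a) for $X^r$. Then
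$$N(t,t')\le\min\bigl(N^r(t/a),N^s(t'/b)\bigr),$$
with equality if $r=s$. Divided by $L$, the right side tends to $\min(a/t,b/t')$ in $L^1$, and its expectation is at most $C\psi(\max(t,t'))$. By (6), (7) and dominated convergence, its integral against $f'(t)f'(t')$ tends to $IK(a,b)$ in $L^1$. This proves (a). It also gives $\|\mathbf f^r\|^2/\sigma^2\to1$ in $L^1$, and hence the first part of (c).

For (b), note that $N(t,t')\le\#\{i:u_i\min(X^r_i,X^s_i)>\min(t,t')\}$. By Lemma 2(a) with $c=0$, this has expectation $o(L)$. The same domination applies.

Finally, (B2) implies $\mathbb E(X^r_i)^{3/4}\le C$, so (2) gives $\mathbb Ef(z^r_i)\le C\min(u_i^{3/4},u_i^\gamma)$. Therefore
$$\|\mathbb E\mathbf f^r\|^2\le C\int_0^\infty\min\bigl((m/x)^{3/2},(m/x)^{2\gamma}\bigr)dx=O(m)=o(\sigma^2).$$

*The case $\lambda=1/2$.* Now $0\le2\sqrt z-f(z)\le2$. Hence, for any nonnegative $z_1,\dots,z_n$,
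$$\bigl\|(f(z_i))_i-2(\sqrt{z_i})_i\bigr\|\le2\sqrt n=o(\sigma).\tag{8}$$
Lemma 2(b) then gives (a) for $r=s$, and the first part of (c). The Cauchy–Schwarz inequality gives the rest of (a). It also gives
$$\sum_i\sqrt{z^r_iz^s_i}\le\Bigl(\sum_i\min(z^r_i,z^s_i)\Bigr)^{1/2}\Bigl(\sum_i(z^r_i+z^s_i)\Bigr)^{1/2}.$$
Under tail independence this is $o_P(L)$ by Lemma 2(b), which proves (b). Finally,
$$\|\mathbb E\mathbf f^r\|^2\le4\sum_iu_i\bigl(\mathbb E\sqrt{X^r_i}\bigr)^2=O(n)=o(\sigma^2).\qquad∎$$

The normalization in Definition 2 therefore amounts to division by $\sigma$.

**Lemma 4.** *Under the assumptions of Lemma 3, $c_nn^{-\lambda}\sigma\to1$. For $\Upsilon\in\{0,\dots,k,S_1,\dots,S_k\}$,*
$$\|\mathbf w_n^\Upsilon-\mathbf f^\Upsilon/\sigma\|=o_P(1),$$
*uniformly in the $\pi_j$. In particular, $\|\mathbf w^0_n\|\to1$ in probability.*

*Proof.* We have $F(p+1/n)=n^{-\lambda}f(np)+F(1/n)$. So
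$$\mathbf w^\Upsilon_n=c_nn^{-\lambda}Q(\mathbf f^\Upsilon-\mathbb E\mathbf f^0),$$
where $Q$ is the orthogonal projection onto vectors with zero sum, or the identity if $a_n^\Upsilon=0$. By (1) and subadditivity, $0\le\mathbf f^\Upsilon\le\sum_r\mathbf f^r$ entrywise. Hence
$$\begin{gathered}\|Q(\mathbf f^\Upsilon-\mathbb E\mathbf f^0)-\mathbf f^\Upsilon\|\le e_n:=\|\mathbb E\mathbf f^0\|+n^{-1/2}\sum_{r,i}f(z^r_i),\\ \mathbb Ee_n\le2\sum_r\|\mathbb E\mathbf f^r\|,\end{gathered}\tag{9}$$
where the second line uses Cauchy–Schwarz. By Lemma 3(c), $\mathbb Ee_n=o(\sigma)$ and $\mathbb E\|Q(\mathbf f^0-\mathbb E\mathbf f^0)\|\sim\sigma$. Thus $c_nn^{-\lambda}\sigma\to1$. The rest follows from (9), because $\|\mathbf f^\Upsilon\|/\sigma\le\sum_r\|\mathbf f^r\|/\sigma$ is bounded in probability. ∎

Norms thus concentrate at $\lambda=1/2$ although $\mathbb E[F(X)^2]=\infty$, contrary to the prediction in Section 2.4 of TOI. Beyond this exponent there is no bound. For $\lambda\ge1$ the centering $b_{i,n}$ is infinite, and the remaining range is covered by the next proposition.

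**Proposition 2.** *Let $1/2<\lambda<1$, let $p_{i,n}$ be proportional to $1/i$, and let all $X^r_{i,n}$ be independent Pareto variables. Fix $\pi_1>0$ and $\omega_j=1/k$. Then $\liminf_n\mathbb P(\mathcal B_n>M)>0$ for every $M$.*

*Proof.* By (2), $\|\mathbb E\mathbf f^r\|^2\le C\sum_iu_i^{2\lambda}=o(n^{2\lambda})$. Since $\mathbb P(z^0_i>t)\le u_i/t$ and $\sum_iu_i=n$,
$$\mathbb E\|\mathbf f^0\|\le C\Bigl(\sum_i\mathbb E\bigl[(z^0_i)^{2\lambda};z_i^0\le n\bigr]\Bigr)^{1/2}+C\sum_i\mathbb E\bigl[(z^0_i)^\lambda;z^0_i>n\bigr]\le Cn^\lambda.$$
Hence $c_nn^{-\lambda}\ge n^{-\lambda}/C$. The inequalities (9) still hold, and they give
$$\mathcal B_n\ge C^{-1}n^{-\lambda}\Bigl(k^{-1}f\bigl(\pi_1\max_iz^1_i\bigr)-\|\mathbf f^0\|\Bigr)-o_P(1).$$
By Markov's inequality, $\|\mathbf f^0\|\le Cn^\lambda$ with probability at least $1/2$. For $y\ge1$, the independent event $\max_iz^1_i>yn$ has probability $1-\prod_i(1-p_{i,n}/y)\ge1-e^{-1/y}$. Since $n^{-\lambda}f(\pi_1yn)\to(\pi_1y)^\lambda/\lambda$, it remains to choose $y$ large. ∎

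### 2.5 Proof of Theorem 1 and the Intuition Behind It

*Proof of Theorem 1.* By Lemma 4, $\mathcal B_n=\|\mathbf D\|/\sigma+o_P(1)$, where $\mathbf D:=\mathbf f^0-\sum_j\omega_j\mathbf f^{S_j}$. Define
$$\mathbf g:=\mathbf f^0-\sum_j\omega_j\mathbf f^0(\rho_j),\qquad \mathbf h:=\sum_j\omega_j\mathbf f^j(\pi_j),\qquad \boldsymbol\Delta^j:=\mathbf f^0(\rho_j)+\mathbf f^j(\pi_j)-\mathbf f^{S_j}.$$
Then
$$\mathbf D=\mathbf g-\Bigl(\mathbf h-\sum_j\omega_j\boldsymbol\Delta^j\Bigr).\tag{10}$$
Since $f$ is increasing and subadditive, $0\le f(x)+f(y)-f(x+y)\le\min(f(x),f(y))$. By (1), it follows that, entrywise,
$$0\le\boldsymbol\Delta^j\le\min\bigl(\mathbf f^0(\rho_j),\mathbf f^j(\pi_j)\bigr).\tag{11}$$
Expanding the squares and applying Lemma 3(a), we get, for nonnegative weights,
$$\begin{aligned}\sigma^{-2}\|\mathbf g\|^2&=\Bigl\|\phi_1-\sum_j\omega_j\phi_{\rho_j}\Bigr\|_H^2+o_P(1),\\ \sigma^{-2}\|\mathbf h\|^2&\le\sum_{j\sim l}\omega_j\omega_lK(\pi_j,\pi_l)+o_P(1).\end{aligned}\tag{12}$$
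The terms with $j\not\sim l$ are negligible by (C) and Lemma 3(b).

Suppose $\omega_j\ge0$ and $\sum_j\omega_j\le1$. Then $\mathbf g\ge0$ entrywise, and by (11) the bracket in (10) lies between $0$ and $\mathbf h$. Its inner product with $\mathbf g$ is therefore nonnegative, and
$$\|\mathbf D\|^2\le\|\mathbf g\|^2+\|\mathbf h\|^2.$$
Together with (12), this proves (4).

Now assume (E), and allow bounded real weights. For $j\sim l$ we have $\mathbf f^l(\pi_l)=\mathbf f^j(\pi_l)$, so the equality case of Lemma 3(a) applies. Both lines of (12) then hold with equality, whatever the signs of the weights. By (11) and Lemma 3(b),
$$\|\boldsymbol\Delta^j\|^2\le\langle\mathbf f^0,\mathbf f^j\rangle=o_P(\sigma^2)\qquad\text{and}\qquad\langle\mathbf g,\mathbf h\rangle=o_P(\sigma^2).$$
Hence $\|\mathbf D\|^2=\|\mathbf g\|^2+\|\mathbf h\|^2+o_P(\sigma^2)$, which is the asserted equality. Uniformity is inherited from Lemmas 3 and 4. ∎

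The reason for the formula is easiest to see when $\lambda<1/2$. The norm of a vector is carried by about $L=o(n)$ coordinates, those at which $np^\Upsilon_{i,n}$ is of order one. Tail independent targets use almost disjoint sets of such coordinates, so their contributions are orthogonal.

Multiplying a context distribution by $\pi$ multiplies the number of coordinates above each threshold by $\pi$, because the tail has index one. A remainder of weight $\pi$ thus contributes $\pi$ to the squared norm, whereas a linear approximation of $F$ predicts $\pi^2$. This raises the bias of strong collocations. In the same way, a phrase of small weight $\rho$ leaves a trace of norm $\sqrt\rho$ in each word vector, rather than $\rho$. This lowers the bias of weak collocations.

### 2.6 Positive Correlation and Tail Dependence

The extra hypotheses of TOI do not lower the worst case.

**Theorem 2.** *Let $\lambda<1/2$, $k=2$ and $\omega_1=\omega_2=1/2$, and fix $\pi_1,\pi_2$. There is a model satisfying all hypotheses of Theorem 1 of TOI in which $\mathcal B_n^2$ converges in probability to (3). In particular, that theorem fails when $0<\max(\pi_1,\pi_2)<1/3$.*

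*Proof.* Let $p_{i,n}$ be proportional to $1/i$, so that $p_{i,n}\,i\ln n\to1$ uniformly. Independently for each $i$, draw $(U^0_i,U^1_i,U^2_i)\in(0,1)^3$ from the Farlie–Gumbel–Morgenstern density
$$1+\tfrac12(1-2v_0)\bigl[(1-2v_1)+(1-2v_2)\bigr]\in[0,2],$$
and put $X^r_{i,n}:=1/U^r_i$.

Each $U_i^r$ is uniform, so each $X^r_{i,n}$ is Pareto and $\mathbb E[F(X)^2]<\infty$. Integrating out $v_0$ shows that the two remainders are independent. For the strictly decreasing function $h(v):=F(p_{i,n}/v+1/n)$ and $j=1,2$,
$$\operatorname{Cov}\bigl(h(U^0_i),h(U^j_i)\bigr)=\tfrac12\Bigl(\int_0^1h(v)(1-2v)\,dv\Bigr)^2>0.$$
This verifies the hypotheses of TOI listed in Remark 2.

Since the density is at most $2$, we have $\mathbb P(X^0_{i,n}>x,\ X^j_{i,n}>x)\le2/x^2$. So (E) holds, and Theorem 1 and Proposition 1(c) apply. ∎

**Remark 4.** The discrepancy does not come from normalization. In this model, the constant in the proof of TOI is $(I\sum_i\varphi_{i,n})^{-1/2}$, where $\varphi_{i,n}=n^{-2\lambda}u_i(1+u_i)^{2\lambda-1}$. Since $\sum_i\varphi_{i,n}\sim n^{-2\lambda}L$, it is asymptotic to our $c_n$.

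The error is in their Lemma 1(c). It asserts that $Y_{i,n}^2/\varphi_{i,n}$ is uniformly integrable, where $Y_{i,n}=n^{-\lambda}(f(u_iX)-f(u_i))$ here. As $f$ is 1-Lipschitz, this ratio is $O(u_iX^2)$ and tends to $0$ almost surely when $u_i\to0$. Its expectation tends to $I>0$, so it is not uniformly integrable.

The linearization deduced in their Lemma 5 fails as well. By Section 2.5, $\|\mathbf w_n^{S_1}\|^2\to\pi_1+\rho_1=1$, whereas $\|\pi_1\mathbf w^1_n+\rho_1\mathbf w^0_n\|^2\to\pi_1^2+\rho_1^2$.

**Remark 5.** An unbounded power tail, as assumed both here and in TOI, is incompatible with $\sum_ip^r_{i,n}=1$. The counterexample does not rely on this idealization. For $i\in J$, cap $X^r_{i,n}$ at $(\ln n)/\ell^2$. The mass on $J$ is then $O(1/\ell)$ surely. For $i\notin J$, give the $X^r_{i,n}$ the common value that makes the total mass $1$. This value lies in $[1/2,2]$ for large $n$.

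For $\lambda<1/2$, our proofs use only $\mathbb P(X>x)\le C/x$ outside $J$. Inside $J$, they use the tail limits only at $x=O(1/u_i)=O((\ln n)/\ell^3)$, which is eventually below the cap. So the limit of the bias is unchanged.

Dependence between the *extreme* values of the phrase and of its remainders can lower the bias. When this dependence has a limit, in the usual sense of multivariate regular variation (Resnick 2007), the bias can be computed exactly.

**Theorem 3.** *Let $\lambda\le1/2$. Assume (A) and (B2), and assume (B1) for the tuples $\mathbf X_{i,n}:=(X^0_{i,n},\dots,X^k_{i,n})$. Suppose that a finite measure $\Theta$ on the unit simplex satisfies*
$$x\,\mathbb P\bigl(W(\mathbf X_{i,n})>x\bigr)\to\xi\int W\,d\Theta\quad\text{as }x\to\infty,\text{ uniformly in }i,n,$$
*for every continuous $W\ge0$ on $[0,\infty)^{k+1}$ that is homogeneous of degree one. Then, for fixed $\pi_j$ and fixed real $\omega_j$,*
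$$\mathcal B_n^2\to\int\Bigl\|\phi_{\theta_0}-\sum_j\omega_j\phi_{\pi_j\theta_j+\rho_j\theta_0}\Bigr\|_H^2\,\Theta(d\theta)\quad\text{in probability.}$$

*Proof.* Let $V,V'$ be any of the linear forms $\theta_0$ and $\pi_j\theta_j+\rho_j\theta_0$. By Lemma 4, it suffices to prove
$$\sigma^{-2}\sum_if\bigl(u_iV(\mathbf X_i)\bigr)f\bigl(u_iV'(\mathbf X_i)\bigr)\to\int K(V,V')\,d\Theta\quad\text{in probability.}$$

For $\lambda<1/2$, use (5). Lemma 2(a), applied to $W=\min(V/t,V'/t')$ at threshold $1$, gives $N(t,t')/L\to\int\min(V/t,V'/t')\,d\Theta$ in $L^1$. Applied to $V$ and $V'$, it gives $\mathbb EN(t,t')\le CL\psi(\max(t,t'))$. We conclude by (6), (7) and dominated convergence.

For $\lambda=1/2$, use (8) and apply Lemma 2(b) to $V$, $V'$ and $\sqrt{VV'}$. ∎

## 3 Applications

### 3.1 Choosing the Function $F$ and the Weights

The square root has been recommended because of the Hellinger distance (Lebret and Collobert 2014) and because it stabilizes variance (Stratos et al. 2015). It also minimizes the worst-case bias.

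**Corollary 1.** *Let every group be a single word, and let $\lambda\le1/2$.*

(a) *If $\omega_j\ge0$ and $\sum_j\omega_j\le1$, then $\Psi$ is smallest at $\lambda=1/2$. This minimizer is unique if some $j$ has $\omega_j>0$ and $0<\pi_j<1$.*

(b) *Suppose all $\pi_j>0$, and put $R:=\sum_j\rho_j/\pi_j$. Then $\Psi\ge1/(1+R)$ for all real weights. Equality holds for $\lambda=1/2$ and $\omega_j=\sqrt{\rho_j}/\bigl(\pi_j(1+R)\bigr)$.*

*Proof.* Put $g:=\phi_1-\sum_j\omega_j\phi_{\rho_j}$, so that $\Psi=\|g\|_H^2+\sum_j\omega_j^2\pi_j$.

(a) We have
$$\|g\|_H\ge\langle g,\phi_1\rangle_H=1-\sum_j\omega_jK(1,\rho_j)\ge1-\sum_j\omega_j\sqrt{\rho_j}\ge0,$$
and $\|g\|_H=1-\sum_j\omega_j\sqrt{\rho_j}$ at $\lambda=1/2$. For $\lambda<1/2$ and $0<\rho<1$, the equality $K(1,\rho)=\sqrt\rho$ would force $f(\rho z)=\sqrt\rho f(z)$ for all $z$. The derivatives at $0$ rule this out.

(b) By the triangle inequality and Cauchy–Schwarz,
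$$1\le\|g\|_H+\sum_j|\omega_j|\sqrt{\pi_j}\cdot\sqrt{\rho_j/\pi_j}\le\sqrt{\Psi}\,\sqrt{1+R}.$$
The equality case follows by substitution. ∎

Under (E), $\Psi$ is the actual limit of the squared bias. Part (b) is then a lower bound for every linear composition with fixed weights.

### 3.2 Longer Phrases and Word Order

In a phrase of three or more words, two remainders may share the occurrences of a subphrase, so their independence is doubtful. The grouping in Theorem 1 allows for this.

**Corollary 2.** *Assume (A), (B1), (B2) and $\lambda\le1/2$. Let $\omega_j=1/k$ and $\bar\pi:=\frac1k\sum_j\pi_j$. Then, whatever the dependence between the targets,*
$$\mathcal B_n^2\le\bar\pi^2+\bar\pi+o_P(1).$$
*If the remainders are pairwise tail independent, the term $\bar\pi$ can be replaced by $\bar\pi/k$.*

*Proof.* As in Proposition 1(a), the first term of $\Psi$ is at most $\bar\pi^2$. With a single group, the second term is at most $(\frac1k\sum_j\sqrt{\pi_j})^2\le\bar\pi$. With $k$ groups, it equals $\bar\pi/k$. ∎

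Our proofs use the definition of contexts only through (1). The Near-far Contexts of TOI satisfy (1) with the *ordered* phrase as target $0$. Under the corresponding assumptions, (3) therefore also replaces the bound in their Claim 3.

### 3.3 Composition Without Bias

Averaging retains the contexts that are prominent for only one word. A minimum removes them. Put
$$\hat p_{i,n}:=\min_j\,p^{S_j}_{i,n}/\rho_j,$$
and let $\hat{\mathbf w}_n$ be built from $\hat p$ as in Definition 2. In terms of counts, $\hat p_{i,n}$ is the smallest co-occurrence count among the $k$ words, divided by the count of the phrase.

**Corollary 3.** *Assume (A), (B1), (B2) and $\lambda\le1/2$. Suppose that some two remainders are tail independent, and that all $\rho_j\ge\delta$ for a fixed $\delta>0$. Then $\|\hat{\mathbf w}_n-\mathbf w^0_n\|\to0$ in probability.*

*Proof.* Say remainders $1$ and $2$ are tail independent. By (1), $n\hat p_{i,n}=z^0_i+\min_j(\pi_j/\rho_j)z^j_i$. Subadditivity and concavity give
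$$0\le f(n\hat p_{i,n})-f(z^0_i)\le\delta^{-1}\min\bigl(f(z^1_i),f(z^2_i)\bigr).$$
Hence $\|\hat{\mathbf w}_n-\mathbf w^0_n\|^2\le(c_nn^{-\lambda})^2\delta^{-2}\langle\mathbf f^1,\mathbf f^2\rangle$. This is $o_P(1)$ by Lemmas 3(b) and 4. ∎

This composition needs the frequency of the phrase, though not its contexts. It does not apply to unseen phrases.

## 4 Related Work

The closest work is TOI. The vector model, the definition of bias, the decomposition (1) and the power tail assumption are theirs. So is the observation that rare context words dominate the norm when $\lambda<1/2$. Their conclusion that norms concentrate is correct, and Lemma 4 gives it a proof that avoids uniform integrability.

Later theories of additivity mostly concern pointwise mutual information (PMI). Paperno and Baroni (2016) identify the difference between the PMI of a phrase and the sum for its words. Gittens et al. (2017) derive additivity in the Skip-Gram model when word frequencies are uniform. Allen and Hospedales (2019) express the error of a sum of vectors through paraphrase and dependence terms. Arora et al. (2016) and Ethayarajh et al. (2019) study analogies. None of these bounds the normalized bias by collocation strength.

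Arora et al. (2018) and Naito et al. (2021) approximate the vector of a mixture by a linear combination, in a latent variable model and for small PMI respectively. Remark 4 shows that the frequency-weighted form of this rule can fail for the vectors and tails considered here.

Our probabilistic tools are classical. Tail independence and angular measures come from extreme value theory (Resnick 2007). The comparison of level sets in Lemma 3(a) is the usual argument for the rearrangement inequality (Hardy et al. 1952). Lemma 2(b) is an "exact weak law" for variables of infinite mean, proved by truncation as for the St. Petersburg game (Feller 1968); see Giuliano and Hadjikyriakou (2020) for that literature. Composition by a minimum has also been used before, for instance by Weir et al. (2016). What Corollary 3 adds is a consistency guarantee.

## 5 Conclusion

We have determined the worst-case asymptotic bias of additive composition under Zipf's Law and a co-occurrence tail of index one. The result covers every phrase length and every exponent for which a bound exists. It lowers the bound of TOI for weak collocations, corrects it for strong ones, and singles out the square-root transformation.

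Two limitations remain. First, for $\lambda<1/2$ the limit rests on $\ln\ln n$ being large. This quantity is about $2.3$ for the lexicon in the main experiments of TOI, so our counterexample does not contradict their measurements. Second, the form of $K$ depends on the tail index being one. Sharp bounds for finite lexicons and for other tail indices are open.

## Appendix A: Proof of Lemmas

*Proof of Lemma 1.* For $\lambda=1/2$ we have $K(a,b)=\sqrt{ab}$. Then (a) is clear, and (b) follows from $e^x\ge1+x$. Let $\lambda<1/2$.

(a) Monotonicity is clear. Continuity follows by dominated convergence, since $f(az)\le\max(1,a)f(z)$. A change of variables gives homogeneity, so $K(a,a)=aK(1,1)=a$. The last claim is Cauchy–Schwarz.

(b) Integration by parts gives $\int_0^\infty f'(x)f(x)\,dx/x=I/2$. For $t\ge1$, write $f(tz)-f(z)=\int_1^tzf'(sz)\,ds$. Since $f(x/s)\ge f(x)/s$ for $s\ge1$,
$$I\bigl(K(t,1)-1\bigr)=\int_1^t\!\int_0^\infty f'(x)f(x/s)\,\frac{dx}x\,ds\ge\frac I2\ln t.$$
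Now use $K(1,a)=aK(1/a,1)$.

(c) Put
$$G(a):=\int_0^\infty\frac{\ln(1+az)}{z(1+z)}\,dz.$$
Integration by parts gives $IK(1,a)=G(a)+aG(1/a)$. We have $G(0)=0$ and $G'(a)=\ln a/(a-1)$, so $G(a)=\zeta(2)-\mathrm{Li}_2(1-a)$. In particular, $I=2\zeta(2)$. Differentiation shows that $G(a)+G(1/a)=2\zeta(2)+\frac12\ln^2a$. Substituting these identities gives the formula. ∎

*Proof of Lemma 2.* The uniform tail limit implies $\mathbb P(W_i>x)\le C/x$ for all $x>0$.

(a) By (A), $\mathbb P(u_iW_i>t)\le\min(1,y/i)$, where $y:=Cm/t$ and $C\ge1$. Therefore
$$\mathbb EN(t)\le\int_0^n\min(1,y/x)\,dx\le y\bigl(1+\ln^+(n/y)\bigr)\le\frac{Cm}t(1+\ell+\ln^+t).$$
This gives the bound on $\mathbb EN(t)$.

Now fix $t$. The indices $i\le m$ contribute at most $m$ to $N(t)$. The indices $m<i<m\ell$ and $i>n/\ell^3$ contribute $O(m\ln\ell)$ in expectation. Both amounts are $o(L)$.

Let $N_J$ be the count over $J$. On $J$ we have $u_i\le C/\ell$, so $t/u_i\to\infty$ uniformly and $\mathbb EN_J=(c/t+o(1))L$. This finishes the proof if $c=0$.

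If $c>0$, the indicator of $\{u_iW_i>t\}$ has nonzero covariance with at most $d_n$ of the indicators. Each such covariance is at most $\mathbb P(u_iW_i>t)$. Thus $\operatorname{Var}N_J\le d_n\mathbb EN_J=o(L^2)$, because $d_n=O(m)=o(L)$.

(b) Put $Z_i:=u_iW_i$, $\tau:=n/d_n$ and $\tau':=n\ln n$. Write $\sum_iZ_i=\Sigma_1+\Sigma_2+\Sigma_3$, where
$$\Sigma_1:=\sum_i\min(Z_i,\tau),\qquad\Sigma_2:=\sum_i\bigl(\min(Z_i,\tau')-\min(Z_i,\tau)\bigr),\qquad\Sigma_3:=\sum_i(Z_i-\tau')^+.$$
From $\mathbb P(Z_i>t)\le Cu_i/t$ and $\sum_iu_i\le Cn$, we obtain
$$\mathbb E\Sigma_2\le Cn\ln(d_n\ln n)=o(L),\qquad \mathbb E\sqrt{\Sigma_3}\le\sum_i\mathbb E\bigl[\sqrt{Z_i};Z_i>\tau'\bigr]\le\frac{Cn}{\sqrt{\tau'}}=o(\sqrt L).$$

It remains to treat $\Sigma_1$. Integrating the tail shows that, for every $\varepsilon>0$, there is $C_\varepsilon$ with
$$\bigl|\mathbb E\min(W_i,y)-c\xi\ln^+y\bigr|\le\varepsilon\ln^+y+C_\varepsilon\quad\text{for all }y>0.$$
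Since $\tau/u_i\asymp(i\ln n)/d_n$, we have $\ln^+(\tau/u_i)=\ln i+o(\ln n)$ uniformly in $i$. Hence $\mathbb E\Sigma_1=(c+o(1))L$.

If $c>0$, the independence property also gives
$$\operatorname{Var}\Sigma_1\le d_n\sum_i\mathbb E\min(Z_i,\tau)^2\le Cd_n\tau\sum_iu_i\le Cn^2=o(L^2).$$
So $(\Sigma_1+\Sigma_2)/L\to c$ in $L^1$; for $c=0$ this follows from the expectations alone. Finally,
$$\Bigl|\Bigl(\sum_iZ_i/L\Bigr)^{1/2}-\sqrt c\Bigr|\le\bigl|(\Sigma_1+\Sigma_2)/L-c\bigr|^{1/2}+(\Sigma_3/L)^{1/2},$$
and the expectation of the right side tends to $0$. ∎

## References

Allen C, Hospedales T (2019) Analogies explained: Towards understanding word embeddings. In: Proceedings of ICML, pp 223–231

Arora S, Li Y, Liang Y, Ma T, Risteski A (2016) A latent variable model approach to PMI-based word embeddings. Transactions of the ACL 4:385–399

Arora S, Li Y, Liang Y, Ma T, Risteski A (2018) Linear algebraic structure of word senses, with applications to polysemy. Transactions of the ACL 6:483–495

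Ethayarajh K, Duvenaud D, Hirst G (2019) Towards understanding linear word analogies. In: Proceedings of ACL, pp 3253–3262

Feller W (1968) An Introduction to Probability Theory and Its Applications, vol 1, 3rd edn. Wiley

Geman S, Bienenstock E, Doursat R (1992) Neural networks and the bias/variance dilemma. Neural Computation 4:1–58

Gittens A, Achlioptas D, Mahoney MW (2017) Skip-Gram − Zipf + Uniform = Vector Additivity. In: Proceedings of ACL, pp 69–76

Giuliano R, Hadjikyriakou M (2020) On exact laws of large numbers for Oppenheim expansions with infinite mean. arXiv:2004.02992

Hardy GH, Littlewood JE, Pólya G (1952) Inequalities, 2nd edn. Cambridge University Press

Landauer TK, Dumais ST (1997) A solution to Plato's problem. Psychological Review 104:211–240

Lebret R, Collobert R (2014) Word embeddings through Hellinger PCA. In: Proceedings of EACL

Mitchell J, Lapata M (2010) Composition in distributional models of semantics. Cognitive Science 34:1388–1429

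Naito M, Yokoi S, Kim G, Shimodaira H (2021) Revisiting additive compositionality: AND, OR and NOT operations with word embeddings. arXiv:2105.08585

Paperno D, Baroni M (2016) When the whole is less than the sum of its parts: How composition affects PMI values in distributional semantic vectors. Computational Linguistics 42(2)

Resnick SI (2007) Heavy-Tail Phenomena: Probabilistic and Statistical Modeling. Springer

Stratos K, Collins M, Hsu D (2015) Model-based word embeddings from decompositions of count matrices. In: Proceedings of ACL-IJCNLP

Tian R, Okazaki N, Inui K (2017) The mechanism of additive composition. Machine Learning 106:1083–1130. Statement numbers refer to arXiv:1511.08407

Weir D, Weeds J, Reffin J, Kober T (2016) Aligning packed dependency trees: A theory of composition for distributional semantics. arXiv:1608.07115
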